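\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Stability of Three-Window STFT Phase Retrieval]
{A Short Proof of Stability for Three-Window STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $K$-sign method of Chen, Lu, Sun and Zhao recovers a windowed signal from three sequences of STFT magnitudes. Their main theorem shows that the method is stable on a finite block of frequency samples. This paper gives a short proof of that theorem. The existence of the square roots, the bound on the phase error and the correctness of the signs all follow from one elementary inequality for plane triangles. The proof yields a smaller error constant and a weaker sufficient condition for correct signs. We also shorten their single-window counterexample and make its two signals strictly positive.
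\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal when only the moduli of some linear measurements are known. Here the measurements are samples of the short-time Fourier transform (STFT) of a signal $f$ with a window $\phi$,
\[
\mathcal V_\phi f(t,\omega)=\int_{\mathbb R}f(x)\overline{\phi(x-t)}e^{-2\pi i\omega x}\,dx .
\]
Their moduli can determine $f$ at best up to a factor in $\mathbb T=\{z\in\mathbb C:|z|=1\}$.

For lattice samples, the number of windows matters. Grohs and Liehr \cite{GL} showed that one window never gives uniqueness on $L^2(\mathbb R)$. Grohs, Liehr and Rathmair \cite{GLR} obtained uniqueness with four windows, and Sun and Zhou \cite{SZ} lowered the sampling density that these windows require. Chen, Lu, Sun and Zhao \cite{CLSZ0} showed that two compactly supported windows are enough for signals that do not vanish on long intervals.

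At a fixed time, compactly supported windows lead to conjugate phase retrieval: a bandlimited function $h$ is to be found, up to a phase and conjugation, from the moduli of its samples and of their differences. Lai, Littmann and Weber \cite{LLW} proved uniqueness results for this problem and reconstructed $h$ by alternating projections. Cheng, Wu and Xian \cite[Theorem 3.4]{CWX} gave a graph-based proof that differences of step one and two suffice when no two consecutive samples are collinear with the origin.

Recently, Chen, Lu, Sun and Zhao \cite{CLSZ} introduced the $K$-sign method for these data and proved an explicit error bound in the presence of noise \cite[Theorem 4.1]{CLSZ}. Their proof is the only one we know. It joins the exact data to the noisy data by a segment, and keeps the two factors of a discriminant positive along the segment. It then differentiates an arccosine, estimates the derivative and integrates. A separate expansion of the squared data handles the signs. Related questions arise in sensor localization, where Moore, Leonard, Rus and Teller \cite{MLRT} studied erroneous reflections, and Arias-Castro and Vishwanath \cite{AV} proved a perturbation bound for sequential lateration.

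In this paper, we prove the stability theorem by attaching the \emph{noisy angles} to the \emph{exact moduli}. The triangle inequality shows that this changes each distance by no more than the noise in three measurements (Lemma~\ref{lem:cos}). After that only the angles vary, and each of the three assertions of the theorem takes a few lines. No path between the two data sets, factorization or derivative estimate is needed. The resulting Theorem~\ref{thm:block} contains \cite[Theorem 4.1]{CLSZ} with its exact constants. Moreover, our error constant stays bounded as the noise approaches the admissible threshold, whereas the original one tends to infinity. We keep two elementary steps from \cite{CLSZ}: the passage from angle errors to sample errors, and the treatment of the tail in Theorem~\ref{thm:full}. Independently of this, Section~\ref{sec:counter} gives a shorter construction of the counterexample in \cite[Theorem 2.6]{CLSZ}. All proofs are given in full.

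\section{Preliminaries and a Positive Counterexample}

This section contains the one lemma used in the stability proof, followed by the counterexample.

\subsection{A basic inequality}
For $s\in\mathbb R$, let $[s]$ be the point of $[-1,1]$ nearest to $s$. For $x,y>0$ and $d\ge0$, define
\[
\Theta(x,y,d)=\arccos\left[\frac{x^2+y^2-d^2}{2xy}\right]\in[0,\pi].
\]
If $x,y,d$ are the sides of a triangle, this is the angle opposite $d$. The truncation lets us use $\Theta$ before we know that noisy lengths form a triangle. The proof below compares two hinges with the same angle, a familiar device in metric geometry; see, e.g., \cite{AKP}.

\begin{lemma}\label{lem:cos}
Let $x,y>0$, $\theta\in[0,\pi]$ and $d=|x-ye^{i\theta}|$. Given $\wt x,\wt y>0$ and $\wt d\ge0$, put $\wt\theta=\Theta(\wt x,\wt y,\wt d)$ and $\Delta=|\wt x-x|+|\wt y-y|+|\wt d-d|$. Then
\begin{equation}\label{eq:cos}
xy\,|\cos\wt\theta-\cos\theta|\le\frac{x+y+d}{2}\,\Delta\le(x+y)\Delta .
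\end{equation}
\end{lemma}

\begin{proof}
Let $d^*=|x-ye^{i\wt\theta}|$ and $D=|\wt x-\wt ye^{i\wt\theta}|$. By the triangle inequality,
\[
|(d^*-d)+(\wt d-D)|\le|d^*-D|+|\wt d-d|\le\Delta .
\]
The terms $d^*-d$ and $\wt d-D$ cannot have opposite signs. Indeed, without truncation we have $\wt d=D$. Truncation at $-1$ gives $d^*=x+y\ge d$ and $\wt d>\wt x+\wt y=D$. Truncation at $1$ gives $d^*=|x-y|\le d$ and $\wt d<|\wt x-\wt y|=D$. Hence $|d^*-d|\le\Delta$. Now use the law of cosines,
\[
2xy\,|\cos\wt\theta-\cos\theta|=(d^*+d)\,|d^*-d|,
\]
and the bounds $d^*,d\le x+y$.
\end{proof}

\subsection{Single-window non-uniqueness}\label{sec:counter}
A function is \emph{$L$-nonseparable} if it vanishes on no interval of length $L$. For each $L>0$, \cite[Theorem 2.6]{CLSZ} assembles two such functions from small bumps so that a rectangular window cannot tell them apart. We use the same identity as they do, $|1+2z|=|2+z|$ on $\mathbb T$, but apply it to overlapping translates of one function. The resulting pair serves for every $L$.

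\begin{theorem}
Let $a,B>0$ and $\phi=\chi_{[-B,B]}$, and let $T\subset\mathbb R$ be finite and nonempty. There are strictly positive functions $f,g$, belonging to every $L^p(\mathbb R)$ and not equal up to a global phase, such that $|\mathcal V_\phi f|=|\mathcal V_\phi g|$ on $(T+a\mathbb Z)\times\mathbb R$.
\end{theorem}

\begin{proof}
List the periodic discrete set $T+\{-B,B\}+a\mathbb Z$ as an increasing sequence $(s_n)_{n\in\mathbb Z}$, and let $2\alpha$ be its smallest gap. Let $u(x)=e^{-|x|}$ on $\bigcup_n[s_n,s_{n+1}-\alpha)$ and $u=0$ elsewhere. Put
\[
v=u(\cdot-\alpha),\qquad f=u+2v,\qquad g=2u+v.
\]
Since $v$ is positive exactly on $\bigcup_n[s_n+\alpha,s_{n+1})$, both $f$ and $g$ are positive everywhere. On $[s_0,s_0+\alpha)$ we have $g=2f$, so they do not differ by a phase.

For $t\in T+a\mathbb Z$, the interval $[t-B,t+B]$ has the form $[s_j,s_k]$. As $u$ vanishes on $[s_j-\alpha,s_j)$ and on $[s_k-\alpha,s_k)$, a change of variables gives $\mathcal V_\phi v(t,\omega)=z\,\mathcal V_\phi u(t,\omega)$ with $z=e^{-2\pi i\alpha\omega}$. The claim follows from $|1+2z|=|2+z|$.
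\end{proof}

\section{The Three-Window Reconstruction Algorithm}

We recall the $K$-sign method in the form analyzed in \cite[Section 4]{CLSZ}, with the same notation.

\subsection{The measurements}
Let $\operatorname{supp}\phi\subset[-B,B]$ and $0<b\le1/(2B)$. The other two windows are $\psi_k(x)=\phi(x)(e^{2\pi ikbx}-1)$, $k=1,2$. Fix a time $ma$ and an offset $\beta\in[0,b)$, and suppose that $g=f(\cdot+ma)\overline\phi$ is a nonzero element of $L^2(\mathbb R)$. For $n\in\mathbb Z$, put
\[
x_n=\beta+nb,\qquad h_n=\int_{\mathbb R}g(t)e^{-2\pi ix_nt}\,dt .
\]
The STFT magnitudes at $(ma,x_n)$ for the windows $\phi,\psi_1,\psi_2$ are, respectively,
\[
r_n=|h_n|,\qquad d_n=|h_{n+1}-h_n|,\qquad \ell_n=|h_{n+2}-h_n| .
\]
From them one computes
\begin{equation}\label{eq:quantities}
\begin{aligned}
R_n&=\tfrac12(r_n^2+r_{n+1}^2-d_n^2),&\qquad Q_n&=r_n^2r_{n+1}^2-R_n^2,\\
C_n&=\tfrac12(r_n^2+r_{n+2}^2-\ell_n^2),& G_n&=R_{n+1}R_n-r_{n+1}^2C_n .
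\end{aligned}
\end{equation}
Let $K_n=h_{n+1}\overline{h_n}$ and $S_n=\sqrt{Q_n}$. Then $R_n=\Re K_n$, $S_n=|\Im K_n|$ and $C_n=\Re(h_{n+2}\overline{h_n})$. Taking real parts in $K_{n+1}K_n=r_{n+1}^2h_{n+2}\overline{h_n}$ shows that
\begin{equation}\label{eq:G}
G_n=\Im K_{n+1}\,\Im K_n .
\end{equation}

\subsection{The $K$-sign method}
The observations are nonnegative numbers
\[
\wt r_n=r_n+e_n^0,\qquad \wt d_n=d_n+e_n^1,\qquad \wt\ell_n=\ell_n+e_n^2 .
\]
Algorithm~\ref{alg} turns them into estimates of the samples on a block $J=\{0,\dots,N\}$. Ties in Step~3 may be broken arbitrarily. If $\wt S_{n+1}\wt S_n>0$ and $\wt G_n\ne0$, that step reduces to
\begin{equation}\label{eq:rule}
\wt\varepsilon_{n+1}=\wt\varepsilon_n\sgn\wt G_n .
\end{equation}

\begin{algorithm}[ht]
\caption{The $K$-sign method of \cite{CLSZ} on the block $J$.}\label{alg}
\begin{algorithmic}[1]
\STATE Insert the observations in \eqref{eq:quantities} to get $\wt R_n,\wt Q_n,\wt C_n,\wt G_n$, and let $\wt S_n=\wt Q_n^{1/2}$;
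\STATE pick any $\wt\varepsilon_0\in\{-1,1\}$;
\STATE for $0\le n\le N-2$, let $\wt\varepsilon_{n+1}$ minimize $|\wt G_n-\varepsilon\wt\varepsilon_n\wt S_{n+1}\wt S_n|$ over $\varepsilon\in\{-1,1\}$;
\STATE for $0\le n<N$, let $\wt K_n=\wt R_n+i\wt\varepsilon_n\wt S_n$;
\STATE return $\wt h_0=\wt r_0$ and $\wt h_{n+1}=\wt K_n\big/\overline{\wt h_n}$ for $0\le n<N$.
\end{algorithmic}
\end{algorithm}

\section{Deterministic Stability}

Let $E_J=\sum_{n\in J}r_n^2>0$. We take $N\ge1$, since for $N=0$ the error up to a phase is just $|e_0^0|$. Collect the noise on the block in the vectors
\[
e^0=(e_n^0)_{n=0}^{N},\qquad e^1=(e_n^1)_{n=0}^{N-1},\qquad e^2=(e_n^2)_{n=0}^{N-2}.
\]
We measure it by two numbers $\delta,\eta\ge0$ such that
\begin{equation}\label{eq:noise}
\|e^0\|_2^2+\|e^1\|_2^2+\|e^2\|_2^2\le\delta^2E_J,
\qquad
\max_{k=0,1,2}\|e^k\|_\infty\le\eta\sqrt{E_J}.
\end{equation}
The nondegeneracy hypothesis is that, for some $\nu>0$,
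\begin{equation}\label{eq:trans}
S_n\ge\nu E_J,\qquad 0\le n<N .
\end{equation}
Since $S_n\le r_nr_{n+1}\le E_J/2$, this forces $\nu\le1/2$, and we may put
\[
\kappa=\sqrt{1-4\nu^2},\qquad
A_\eta=\bigl(2\sqrt2+\sqrt{1+\kappa}\bigr)\eta+2\eta^2 .
\]
Finally, $h_n^\sigma$ stands for $h_n$ if $\sigma=1$ and for $\overline{h_n}$ if $\sigma=-1$.

\begin{theorem}[Stability on a block]\label{thm:block}
Assume \eqref{eq:noise} and \eqref{eq:trans}.

\textup{(i)} Suppose that
\begin{equation}\label{eq:small}
A_\eta<\frac{1-\kappa}{2}.
\end{equation}
Then $\mu:=(\nu^2-A_\eta+A_\eta^2)^{1/2}$ lies in $(0,\nu]$, we have $\wt Q_n>0$ for $0\le n<N$, and Algorithm~\ref{alg} is well defined.

\textup{(ii)} Suppose in addition that, for some $\sigma\in\{-1,1\}$,
\begin{equation}\label{eq:branch}
\wt\varepsilon_n=\sigma\sgn(\Im K_n),\qquad 0\le n<N .
\end{equation}
Then there is $\lambda\in\mathbb T$ with
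\begin{equation}\label{eq:bound}
\frac1{E_J}\sum_{n=0}^N|\wt h_n-\lambda h_n^\sigma|^2\le M\delta^2,
\end{equation}
where
\begin{equation}\label{eq:M}
M:=1+\frac{20(1+\delta)}{(\nu+\mu)^2}
\le1+\frac{5(1+\delta)(1+\delta/4)^2}{\nu^2-A_\eta+A_\eta^2}.
\end{equation}

\textup{(iii)} If $6\eta<\nu^2$, then \eqref{eq:small} and \eqref{eq:branch} both hold, for either choice of $\wt\varepsilon_0$. In particular, they hold if
\begin{equation}\label{eq:old}
\frac72\varepsilon_\eta+\frac{15}4\varepsilon_\eta^2<\nu^2,
\qquad\text{where }\varepsilon_\eta=2\sqrt2\,\eta+\eta^2 .
\end{equation}
\end{theorem}

With the right-hand side of \eqref{eq:M} as the constant and \eqref{eq:old} as the sufficient condition, this is \cite[Theorem 4.1]{CLSZ}.

\begin{proof}
Dividing the samples and the observations by $\sqrt{E_J}$, we may assume $E_J=1$. Then $\nu\le r_nr_{n+1}\le1/2$ and $r_n+r_{n+1}\le\sqrt2$ for $0\le n<N$, and $\nu\le r_n\le1$ on $J$. We take the three assertions in order.

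(i)\, By \eqref{eq:small}, $\mu^2=(\frac12-A_\eta)^2-\frac14\kappa^2$ lies in $(0,\nu^2]$. Also
$\eta\le A_\eta<\frac12(1-\kappa)\le\frac12\sqrt{1-\kappa^2}=\nu$, so $\wt r_n>0$ on $J$. For $0\le n<N$, let
\[
\theta_n=\Theta(r_n,r_{n+1},d_n),\qquad
\wt\theta_n=\Theta(\wt r_n,\wt r_{n+1},\wt d_n).
\]
Then $R_n+iS_n=r_nr_{n+1}e^{i\theta_n}$. Keeping the exact moduli and using the noisy angle, define real numbers $R_n^*$ and $S_n^*\ge0$ by
\[
R_n^*+iS_n^*=r_nr_{n+1}e^{i\wt\theta_n}.
\]
From $R_n^2\le\frac14-\nu^2$ we get $|R_n|\le\kappa/2$, and so $d_n^2\le1+\kappa$. Lemma~\ref{lem:cos} and \eqref{eq:small} give
\[
|R_n^*-R_n|\le\frac{\sqrt2+\sqrt{1+\kappa}}2\cdot3\eta\le A_\eta,
\qquad
|R_n^*+R_n|\le\frac{1+\kappa}2\le1-A_\eta .
\]
Therefore
\begin{equation}\label{eq:Sstar}
(S_n^*)^2=S_n^2-(R_n^*-R_n)(R_n^*+R_n)\ge\nu^2-A_\eta(1-A_\eta)=\mu^2>0 .
\end{equation}
Thus $0<\wt\theta_n<\pi$, and no truncation occurred in the definition of $\wt\theta_n$. This means that $\wt R_n=\wt r_n\wt r_{n+1}\cos\wt\theta_n$. Hence $\wt Q_n>0$ and $\wt K_n=\wt r_n\wt r_{n+1}e^{i\wt\varepsilon_n\wt\theta_n}$, and the algorithm returns the nonzero numbers
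\begin{equation}\label{eq:output}
\wt h_n=\wt r_n\exp\Bigl(i\sum_{j=0}^{n-1}\wt\varepsilon_j\wt\theta_j\Bigr).
\end{equation}

(ii)\, The sine is concave on $[0,\pi]$, so the area under its graph between $\theta_n$ and $\wt\theta_n$ is at least that of the inscribed trapezoid:
\[
|\cos\wt\theta_n-\cos\theta_n|\ge\tfrac12(\sin\theta_n+\sin\wt\theta_n)\,|\wt\theta_n-\theta_n| .
\]
Multiply by $r_nr_{n+1}$ and use \eqref{eq:trans}, \eqref{eq:Sstar} and Lemma~\ref{lem:cos} to get
\[
\frac{\nu+\mu}2\,|\wt\theta_n-\theta_n|\le(r_n+r_{n+1})\bigl(|e_n^0|+|e_{n+1}^0|+|e_n^1|\bigr).
\]
The two factors on the right have $\ell^2$-norms at most $2$ and $2\|e^0\|_2+\|e^1\|_2\le\sqrt5\,\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:V}
V:=\sum_{n=0}^{N-1}|\wt\theta_n-\theta_n|\le\frac{4\sqrt5\,\delta}{\nu+\mu}.
\end{equation}

We pass from angles to samples as in \cite{CLSZ}. By \eqref{eq:branch}, $h_n^\sigma=\lambda_0r_n\exp(i\sum_{j<n}\wt\varepsilon_j\theta_j)$ for some $\lambda_0\in\mathbb T$. The phase errors $s_n=\sum_{j<n}\wt\varepsilon_j(\wt\theta_j-\theta_j)$, $n\in J$, lie in an interval of length $V$. Let $s$ be its midpoint and $\lambda=\overline{\lambda_0}e^{is}$. By \eqref{eq:output},
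\[
|\wt h_n-\lambda h_n^\sigma|^2=(\wt r_n-r_n)^2+r_n\wt r_n|e^{is_n}-e^{is}|^2
\le|e_n^0|^2+\tfrac14V^2r_n\wt r_n .
\]
Since $\sum_{n\in J}r_n\wt r_n\le1+\delta$, summing and using \eqref{eq:V} proves \eqref{eq:bound}. The inequality in \eqref{eq:M} holds because $\nu+\mu\ge2\mu$.

(iii)\, Let $6\eta<\nu^2$. Then $\eta<1/24$, and \eqref{eq:small} follows from
\[
A_\eta\le(3\sqrt2+2\eta)\eta\le6\eta<\nu^2=\frac{1-\kappa^2}4\le\frac{1-\kappa}2 .
\]
So (i) applies. Fix $0\le n\le N-2$ and write $(x,y,z)=(r_n,r_{n+1},r_{n+2})$. We treat the third angle in the same way as the other two. With $c=\wt C_n/(\wt r_n\wt r_{n+2})$ and $\tau=\cos\wt\theta_{n+1}\cos\wt\theta_n$, put
\[
C_n^*=xz\cos\Theta(\wt r_n,\wt r_{n+2},\wt\ell_n)=xz[c],
\qquad
G_n^*=R_{n+1}^*R_n^*-y^2C_n^*=xy^2z\,(\tau-[c]).
\]
Since $\wt G_n=\wt r_n\wt r_{n+1}^{\,2}\wt r_{n+2}(\tau-c)$ and $|\tau|<1$, the numbers $\wt G_n$ and $G_n^*$ have the same sign. Three applications of Lemma~\ref{lem:cos} give
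\begin{align*}
|G_n^*-G_n|
&\le|R_{n+1}^*|\,|R_n^*-R_n|+|R_n|\,|R_{n+1}^*-R_{n+1}|+y^2|C_n^*-C_n|\\
&\le3\eta\bigl(yz(x+y)+xy(y+z)+y^2(x+z)\bigr)\\
&=6\eta\,y\,(xy+yz+zx)\le6\eta,
\end{align*}
because $y\le1$ and $xy+yz+zx\le x^2+y^2+z^2\le1$. But $|G_n|=S_{n+1}S_n\ge\nu^2>6\eta$, so $\sgn\wt G_n=\sgn G_n^*=\sgn G_n$. By \eqref{eq:G} and \eqref{eq:rule}, the product $\wt\varepsilon_n\sgn(\Im K_n)$ does not depend on $n$, which is \eqref{eq:branch}. Finally, the left-hand side of \eqref{eq:old} is at least $7\sqrt2\,\eta\ge6\eta$.
\end{proof}

The bound for the whole windowed signal, \cite[Theorem 4.2]{CLSZ}, now follows with the constant $M$ by the argument given there. To state it, let
\[
E_{\rm all}=\sum_{n\in\mathbb Z}r_n^2,\qquad
\alpha_J=\frac{E_J}{E_{\rm all}},\qquad
I_b=\Bigl[-\frac1{2b},\frac1{2b}\Bigr],
\]
and let $g^\sigma(t)$ be $g(t)$ if $\sigma=1$ and $\overline{g(-t)}$ if $\sigma=-1$.

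\begin{theorem}[Stability of the windowed signal]\label{thm:full}
Assume \eqref{eq:noise}--\eqref{eq:branch}. For $n\notin J$, let $\wt h_n$ be any number of modulus $\wt r_n$, and suppose that $\sum_{n\notin J}|e_n^0|^2\le\delta_{\rm out}^2E_{\rm all}$ with $\delta_{\rm out}\ge0$. Then the series
\[
\wt g(t)=b\,\chi_{I_b}(t)\sum_{n\in\mathbb Z}\wt h_ne^{2\pi ix_nt}
\]
converges in $L^2(\mathbb R)$, and
\[
\min_{\lambda\in\mathbb T,\ \sigma=\pm1}
\frac{\|\wt g-\lambda g^\sigma\|_{L^2}^2}{\|g\|_{L^2}^2}
\le\alpha_JM\delta^2+\bigl(2\sqrt{1-\alpha_J}+\delta_{\rm out}\bigr)^2 .
\]
\end{theorem}

\begin{proof}
The function $g^\sigma$ is supported in $I_b$, and its coefficients in the orthonormal basis $\{\sqrt b\,e^{2\pi ix_nt}\}_{n\in\mathbb Z}$ of $L^2(I_b)$ are $\sqrt b\,h_n^\sigma$. In particular $\|g\|_{L^2}^2=bE_{\rm all}$, the sequence $(\wt h_n)$ is square summable, and the quotient to be estimated equals $E_{\rm all}^{-1}\sum_{n\in\mathbb Z}|\wt h_n-\lambda h_n^\sigma|^2$. Take $\lambda$ and $\sigma$ from Theorem~\ref{thm:block}. The indices in $J$ contribute at most $\alpha_JM\delta^2$. For the others, $|\wt h_n-\lambda h_n^\sigma|\le2r_n+|e_n^0|$, so by Minkowski's inequality they contribute at most $(2\sqrt{1-\alpha_J}+\delta_{\rm out})^2$.
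\end{proof}

\end{document}
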